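\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Pareto sets of the elastic net are chains of discs]{Pareto sets of the elastic net\\ are chains of $O(\sqrt{\log n})$ discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The elastic net can be regarded as a strongly convex problem with three objectives. Its Pareto set contains the lasso path and the ridge path, and it is known to be a continuous image of a triangle. In this paper, we determine all of its topological types. Unless it is a point or a segment, the Pareto set is a chain of discs joined at the points where the two paths meet. Chains of every length occur, and the largest length for $n$ predictors is of exact order $\sqrt{\log n}$. This bound is of an arithmetic nature: if the coefficients of the $\ell_1$-penalty may differ from $1$ by arbitrarily small amounts, then the largest length is at least of order $n/\log n$ and at most of order $n$.
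\end{abstract}
\maketitle

\section{Introduction}

Given an $m\times n$ matrix $X$ of predictors and a vector $y\in\R^m$ of responses, the elastic net \cite{ZH} selects a linear model $\theta\in\R^n$ by balancing the three quantities
\[
\frac1{2m}\norm{X\theta-y}^2,\qquad \sum_{i=1}^n|\theta_i|,\qquad \frac12\norm{\theta}^2 .
\]
The models obtained as the hyper-parameters vary make up the Pareto set of a three-objective problem. The first two objectives alone give the lasso path \cite{T}, and the first and the third give the ridge path \cite{HK}. Each path runs from a least squares solution to the origin.

The Pareto set of a strongly convex $C^1$ problem is homeomorphic to a simplex if a rank condition on the differential holds \cite{HHIKT,HI}. The elastic net is not differentiable. Mizota, Hamada and Ichiki \cite{MHI} proved that the Pareto set of any unconstrained strongly convex problem is a continuous image of a simplex, and they used this to fit a B\'ezier triangle to the Pareto set of the elastic net. Much is also known about the smooth pieces of such solution sets. The lasso path has $(3^n+1)/2$ linear segments in the worst case \cite{MY}, and the elastic net solution is a piecewise rational function of the hyper-parameters \cite{BKST}. The kinks of more general regularization paths are studied from the multi-objective viewpoint in \cite{GBP}.

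However, these results do not give the shape of the surface that is being fitted, since every Peano continuum is a continuous image of a triangle. In the example drawn in \cite[Figure~1]{MHI}, the Pareto set is a surface stretched between the lasso path and the ridge path. We ask the following question, which we have not found in the literature. \emph{How often can the lasso path meet the ridge path, and which spaces occur as the Pareto set between them?}

In this paper, we show that the Pareto set is pinched exactly where the two paths meet, and that the largest finite number of meetings is of order $\min\{m,\sqrt{\log n}\}$. Section~\ref{sec:main} contains the definitions and the main results (Theorems~\ref{thm:shape} and~\ref{thm:count}). After preparing lemmas in Section~\ref{sec:pre}, we prove these theorems in Sections~\ref{sec:shape} and~\ref{sec:count}. In Section~\ref{sec:app}, we apply the same lemmas to weighted $\ell_1$-penalties, for which the number of meetings can be nearly linear in $n$ (Theorem~\ref{thm:weighted}). Section~\ref{sec:con} states what remains open.

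\section{Main results}\label{sec:main}

Let $g=(g_1,\dots,g_k):\R^n\to\R^k$ be a mapping. A point $\theta'$ \emph{dominates} $\theta$ if $g_i(\theta')\le g_i(\theta)$ for all $i$ and $g(\theta')\neq g(\theta)$. The \emph{Pareto set} $X^*(g)$ consists of the undominated points, and $g(X^*(g))$ is the \emph{Pareto front}. We call $g$ \emph{strongly convex} if all $g_i-\alpha\norm{\cdot}^2$ are convex for some $\alpha>0$, where $\norm{\cdot}$ is the Euclidean norm. We write $\Delta^{k-1}$ for the standard simplex in $\R^k$.

\begin{theorem}[{\cite[Proposition~1]{MHI}}]\label{thm:known}
Let $g:\R^n\to\R^k$ be strongly convex. For each $w\in\Delta^{k-1}$, the function $\sum_i w_ig_i$ has a unique minimizer. Sending $w$ to this minimizer defines a continuous surjection $\Delta^{k-1}\to X^*(g)$.
\end{theorem}

A \emph{dataset of size $m\times n$} is a pair $(X,y)\in\R^{m\times n}\times\R^m$. Given \emph{penalty factors} $\omega_1,\dots,\omega_n>0$, set
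\[
f_1(\theta)=\frac1{2m}\norm{X\theta-y}^2,\qquad
f_2(\theta)=\sum_{i=1}^n\omega_i|\theta_i|,\qquad
f_3(\theta)=\frac12\norm{\theta}^2 .
\]
The usual elastic net is the \emph{unweighted} case $\omega_1=\dots=\omega_n=1$. Following \cite{MHI}, we fix $\ep>0$ and consider the strongly convex mapping
\[
\tf=(\tf_1,\tf_2,\tf_3),\qquad \tf_i=f_i+\ep f_3 .
\]
Set $Q=X^\top X/m$ and $b=X^\top y/m$. If $b=0$, then $X^*(\tf)=\{0\}$. Throughout the rest of the paper, we assume $b\ne0$.

The \emph{ridge path} is the injective curve
\[
\rho(\lambda)=(Q+\lambda I)^{-1}b\qquad(\lambda>0)
\]
of minimizers of $f_1+\lambda f_3$. The \emph{lasso path} is the set of all minimizers of the functions $f_1+\mu f_2$ with $\mu>0$. Neither path depends on $\ep$.

\begin{definition}
A number $\lambda>0$ is a \emph{crossing} if $\rho(\lambda)$ lies on the lasso path. We denote the set of crossings by $\Lambda$. The dataset is \emph{degenerate} if $\Lambda=(0,\infty)$.
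\end{definition}

A \emph{chain of $k$ discs} is a space homeomorphic to the union of the closed unit discs in $\R^2$ centered at $(2,0),(4,0),\dots,(2k,0)$. It has exactly $k-1$ cut points.

\begin{theorem}\label{thm:shape}
For arbitrary penalty factors, the following hold.
\begin{enumerate}
\item If the dataset is degenerate, then $X^*(\tf)$ is a segment.
\item Otherwise $\Lambda$ is finite, and the Pareto set and the Pareto front of $\tf$ are chains of $1+|\Lambda\cap(\ep,\infty)|$ discs. The cut points of $X^*(\tf)$ are the points $\rho(\lambda)$ with $\lambda\in\Lambda\cap(\ep,\infty)$.
\item If $n\ge3$, then $\Lambda=\emptyset$ for Lebesgue almost every dataset.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:two}
Let $Q=\operatorname{diag}(1,4)$ and $b=(1,2)$. The ridge path is $(\frac1{1+\lambda},\frac2{4+\lambda})$, and the lasso solution for $\mu\le1$ is $(1-\mu,\frac{2-\mu}4)$. They meet at $(\frac13,\frac13)$, where $\lambda=2$ and $\mu=\frac23$. By Lemma~\ref{lem:flat} below, $\Lambda=\{2\}$, and this crossing persists under small changes of the dataset. For $\ep<2$, the Pareto set is a chain of two discs. If we take $b=(1,1)$ instead, then $\Lambda=\emptyset$.
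\end{example}

Our principal result determines how long the chain can be.

\begin{theorem}\label{thm:count}
Consider the unweighted case. Let $m,n\ge2$ and $L=\lfloor\sqrt{\log_5n}\rfloor$.
\begin{enumerate}
\item Every non-degenerate dataset of size $m\times n$ satisfies
\[
|\Lambda|\le\min\{4m-4,\ 24L+23\}.
\]
\item For every integer $N$ with $0\le N\le\min\{m,L\}$, there exists a dataset of size $m\times n$ which has exactly $N$ crossings, all larger than $\ep$.
\end{enumerate}
\end{theorem}

Thus the Pareto sets of the elastic net are, up to homeomorphism, the point, the segment and the chains of $k$ discs for $k\ge1$. The least number of predictors that produces $k$ discs is $e^{\Theta(k^2)}$.

\begin{remark}
By Lemma~\ref{lem:flat}, at a crossing $\lambda_0$ of the unweighted problem all non-zero coefficients of $\rho(\lambda_0)$ have the same absolute value $t$. The optimality conditions then show that $\rho(\lambda_0)$ minimizes $f_1+\mu f_2+\lambda f_3$ for all $\mu,\lambda\geq0$ with $\mu+t\lambda=t\lambda_0$. So each crossing gives a segment of hyper-parameters, running from the lasso axis to the ridge axis, on which the trained model is constant.
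\end{remark}

\begin{remark}
Let $\gamma>1$ and $\gamma\neq2$. The gradient of $\sum_i|\theta_i|^\gamma$ is parallel to $\theta$ exactly when the non-zero $|\theta_i|$ are equal. Hence the path of this penalty meets the ridge path at the same points as the lasso path does, and Theorem~\ref{thm:count} holds for it as well.
\end{remark}

\section{Preliminaries for the proofs of Theorems~\ref{thm:shape} and~\ref{thm:count}}\label{sec:pre}

In this section, the penalty factors are arbitrary. We call $\theta\in\R^n\setminus\{0\}$ \emph{flat} if $\theta=t(\omega_1s_1,\dots,\omega_ns_n)$ for some $t>0$ and $s\in\{-1,0,1\}^n$.

\begin{lemma}\label{lem:flat}
A number $\lambda>0$ is a crossing if and only if $\rho(\lambda)$ is flat. For $\lambda>\ep$, this is also equivalent to $\rho(\lambda)\in X^*(\tf_1,\tf_2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Set $\theta=\rho(\lambda)\ne0$. Since $-\nabla f_1(\theta)=\lambda\theta$, the point $\theta$ minimizes $f_1+\mu f_2$ if and only if $\lambda\theta\in\mu\,\partial f_2(\theta)$. This condition holds automatically in the coordinates with $\theta_i=0$, and it reads $\lambda|\theta_i|=\mu\omega_i$ in the others. The first assertion follows.

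Let $\lambda>\ep$. By Theorem~\ref{thm:known} and $\theta\ne0$, we have $\theta\in X^*(\tf_1,\tf_2)$ if and only if $\theta$ minimizes $\tf_1+\mu\tf_2$ for some $\mu\ge0$. This means that
\[
(\lambda-\ep-\mu\ep)|\theta_i|=\mu\omega_i\quad\text{whenever }\theta_i\ne0 .
\]
These equations force $\mu>0$, and then $\theta$ is flat. Conversely, if $\theta$ is flat with scale $t$, they hold for $\mu=(\lambda-\ep)t/(1+\ep t)$.
\end{proof}

Since $b$ lies in the range of $Q$, we can write $b=\sum_{a=1}^r\beta_av_a$, where $\beta_a>0$ and $v_1,\dots,v_r$ are orthonormal eigenvectors of $Q$ with eigenvalues $0<d_1<\dots<d_r$. Then $1\le r\le\min\{m,n\}$ and
\begin{equation}\label{eq:rho}
\rho(\lambda)=\sum_{a=1}^r\frac{\beta_a}{d_a+\lambda}\,v_a .
\end{equation}
We give $\bigwedge^k\R^n$ the usual inner product
\[
\ip{\xi_1\wedge\dots\wedge\xi_k}{\eta_1\wedge\dots\wedge\eta_k}=\det(\ip{\xi_i}{\eta_j})_{i,j}.
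\]
For $J=\{a_1<\dots<a_k\}\subseteq\{1,\dots,r\}$, set $v_J=v_{a_1}\wedge\dots\wedge v_{a_k}$ and $p_J(\lambda)=\prod_{a\in J}(d_a+\lambda)$. The vectors $v_J$ with $|J|=k$ are orthonormal. For a set $A=\{x_1<\dots<x_k\}$ of real numbers, set $V(A)=\prod_{i<j}(x_j-x_i)$.

\begin{lemma}\label{lem:wedge}
There exist constants $c_J>0$ such that, for $1\le k\le r$ and every set $A=\{x_1<\dots<x_k\}$ of positive numbers,
\[
\rho(x_1)\wedge\dots\wedge\rho(x_k)=V(A)\sum_{|J|=k}\frac{c_J}{p_J(x_1)\cdots p_J(x_k)}\,v_J .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:wedge}]
By \eqref{eq:rho}, the coefficient of $v_J$ is $\det(\beta_a/(d_a+x_j))_{a\in J,\,j\le k}$. Cauchy's determinant formula gives the assertion with $c_J=V(\{d_a\mid a\in J\})\prod_{a\in J}\beta_a$.
\end{proof}

\begin{lemma}\label{lem:finite}
The dataset is degenerate if and only if $r=1$ and $b$ is flat. Otherwise, $|\Lambda|\le4(r-1)$.
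\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
If $r=1$, then every $\rho(\lambda)$ is a positive multiple of $b$. By Lemma~\ref{lem:flat}, $\Lambda=(0,\infty)$ if $b$ is flat, and $\Lambda=\emptyset$ if not.

Let $r\ge2$. Since $\rho(1)\wedge\rho(2)\ne0$ by Lemma~\ref{lem:wedge}, two of the coordinate functions of $\rho$, say $\rho_i$ and $\rho_j$, are linearly independent. Each of the four functions
\[
\rho_i,\qquad\rho_j,\qquad\rho_i/\omega_i+\rho_j/\omega_j,\qquad\rho_i/\omega_i-\rho_j/\omega_j
\]
is then a non-zero polynomial of degree at most $r-1$ divided by $\prod_a(d_a+\lambda)$. By Lemma~\ref{lem:flat}, one of them vanishes at each crossing.
\end{proof}

The last lemma of this section constructs ridge paths through prescribed directions. It is an instance of the realization of interpolation data by Loewner matrices (see \cite{MA}), applied to the function $\lambda^{-1/2}$. For $q>1$, define the $N\times N$ Toeplitz matrix
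\[
T_q=\left(\frac2{q^{k-l}+q^{l-k}}\right)_{1\le k,l\le N}.
\]

\begin{lemma}\label{lem:realize}
Let $2\le N\le m$. Suppose that the Gram matrix of $\xi_1,\dots,\xi_N\in\R^n$ is a positive multiple of $T_q$. Then there exist a non-degenerate dataset of size $m\times n$ and numbers $\ep<\lambda_1<\dots<\lambda_N$ such that $\rho(\lambda_k)$ is a positive multiple of $\xi_k$ for each $k$. The whole ridge path lies in the span $E$ of $\xi_1,\dots,\xi_N$, and $r\geq2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Set $a_k=\sqrt\ep\,q^{2k}$ and $\lambda_k=a_k^2$. Since $(T_q)_{kl}=2\sqrt{a_ka_l}/(a_k+a_l)$, there are positive multiples $\theta_k$ of $\xi_k$ with
\[
\ip{\theta_k}{\theta_l}=\frac1{a_ka_l(a_k+a_l)} .
\]
The matrix $(1/(a_k+a_l))_{k,l}$ is positive definite, because it is the Gram matrix of the functions $e^{-a_kx}$ in $L^2(0,\infty)$. Hence $\theta_1,\dots,\theta_N$ is a basis of $E$. Define a symmetric matrix $Q$ vanishing on $E^\perp$ and a vector $b\in E$ by
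\[
\ip{Q\theta_k}{\theta_l}=\frac1{a_k+a_l},\qquad\ip b{\theta_l}=\frac1{a_l}.
\]
Then $Q$ is positive semi-definite with range $E$, and
\[
\ip{(Q+\lambda_kI)\theta_k}{\theta_l}=\frac1{a_k+a_l}+\frac{a_k}{a_l(a_k+a_l)}=\ip b{\theta_l}
\]
for all $k,l$. Thus $(Q+\lambda_kI)\theta_k=b$.

Since $Q$ has rank $N\le m$, there is $X\in\R^{m\times n}$ with $X^\top X=mQ$. Choose $\theta_0$ with $Q\theta_0=b$ and set $y=X\theta_0$. The ridge path of $(X,y)$ lies in $E$ and satisfies $\rho(\lambda_k)=\theta_k$. As $\theta_1$ and $\theta_2$ are independent, we have $r\ge2$, and the dataset is non-degenerate by Lemma~\ref{lem:finite}.
\end{proof}

\section{Proof of Theorem~\ref{thm:shape}}\label{sec:shape}

Set $P=X^*(\tf)$ and $P_j=X^*(\tf_1,\tf_j)$ for $j=2,3$. By Theorem~\ref{thm:known}, these sets are compact and connected, $P_j\subseteq P$, and
\[
P_3=\rho([\ep,\infty))\cup\{0\}.
\]
Theorem~\ref{thm:known} also says that each Pareto solution of a strongly convex mapping $g$ is the unique minimizer of a weighted sum. Therefore
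\begin{equation}\label{eq:strict}
\theta\in X^*(g)\ \text{ and }\ g_i(\theta')\le g_i(\theta)\text{ for all }i\quad\Longrightarrow\quad\theta'=\theta .
\end{equation}
In particular, two Pareto solutions which agree in all objectives but one are equal. Hence $\pi=(\tf_1,\tf_2)$ is injective on $P$, and $\tf_1$ is injective on $P_j$.

Set $u_0=\tf_1(\rho(\ep))=\min\tf_1$ and $u_1=\tf_1(0)>u_0$. The origin dominates every point with $\tf_1>u_1$, so $\tf_1(P)\subseteq[u_0,u_1]$. Since $P_j$ is compact and connected and contains $\rho(\ep)$ and $0$, the mapping $\tf_1:P_j\to[u_0,u_1]$ is a homeomorphism. Let $\phi_j$ be its inverse and set $h_j=\tf_2\circ\phi_j$. By \eqref{eq:strict}, for $j=2,3$,
\begin{equation}\label{eq:constr}
\tf_1(\theta)\le u\ \text{ and }\ \theta\ne\phi_j(u)\quad\Longrightarrow\quad\tf_j(\theta)>\tf_j(\phi_j(u)).
\end{equation}
Thus $h_2(u)\le h_3(u)$, with equality if and only if $\phi_2(u)=\phi_3(u)$.

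\begin{proposition}\label{prop:region}
The mapping $\pi$ is a homeomorphism from $P$ onto
\[
R=\{(u,v)\in\R^2\mid u_0\le u\le u_1,\ h_2(u)\le v\le h_3(u)\}.
\]
\end{proposition}

Assertions (1) and (2) of Theorem~\ref{thm:shape} follow from this proposition. Indeed, by Lemma~\ref{lem:flat}, the zeros of the continuous function $h_3-h_2$ are $u_0$, $u_1$ and the numbers $\tf_1(\rho(\lambda))$ with $\lambda\in\Lambda\cap(\ep,\infty)$. If the dataset is degenerate, then $h_2=h_3$ and $P=P_3$, which is a segment because $r=1$. Otherwise the zeros are finite in number by Lemma~\ref{lem:finite}. The part of $R$ between two consecutive zeros is a closed disc, and adjacent discs share exactly the point lying over their common zero. Finally, $\tf$ is injective on the compact set $P$, so the Pareto front is homeomorphic to $P$.

\begin{proof}[Proof of Proposition~\ref{prop:region}]
Since $\pi|_P$ is a continuous injection on a compact set, it is enough to show that $\pi(P)=R$. Let $\theta\in P$ and $(u,v)=\pi(\theta)$. By \eqref{eq:constr} for $j=2$, we have $v\ge h_2(u)$. If $v>h_3(u)$, then $\phi_3(u)$ dominates $\theta$ by \eqref{eq:constr} for $j=3$. Hence $(u,v)\in R$.

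Conversely, let $(u,v)\in R$. The set $C=\{\tf_1\le u,\ \tf_2\le v\}$ is compact and convex, and it contains $\phi_2(u)$. Let $\theta$ be the unique minimizer of $\tf_3$ on $C$. By uniqueness, $\theta\in P$.

Suppose that $\tf_1(\theta)<u$. Then $\theta\ne0$, since $u\le u_1$. A small step from $\theta$ toward $0$ stays in $C$ and decreases $\tf_3$, which is impossible. Suppose that $\tf_2(\theta)<v$. Then $\theta\ne\phi_3(u)$, since $v\le h_3(u)$. By \eqref{eq:constr} and convexity, a small step from $\theta$ toward $\phi_3(u)$ stays in $C$ and decreases $\tf_3$, which is again impossible. Therefore $\pi(\theta)=(u,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}\,(3)]
Suppose that $\rho(\lambda)=t\sigma$, where $t>0$ and $\sigma$ is one of the finitely many non-zero vectors $(\omega_is_i)_i$ with $s\in\{-1,0,1\}^n$. The residual $z=y-tX\sigma$ satisfies $X^\top z=c\sigma$ with $c=m\lambda t$, so $z\ne0$. For $z\neq0$, the linear mapping $X\mapsto X^\top z$ is onto $\R^n$. Hence, for fixed $\sigma$, the quadruples $(X,z,c,t)$ with $z\ne0$ and $X^\top z=c\sigma$ form a manifold of dimension $mn+m+2-n<mn+m$. Its image under the smooth mapping $(X,z,c,t)\mapsto(X,z+tX\sigma)$ has measure zero.
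\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{sec:count}

In this section, all penalty factors are $1$.

\subsection{The upper bound}
We first show that the crossings grow at least geometrically (Proposition~\ref{prop:gap}). We then show that two large groups of crossings cannot be far apart (Proposition~\ref{prop:det}). The two facts together limit their number.

By Lemma~\ref{lem:finite}, we may assume $r\ge2$. For $\lambda\in\Lambda$, write $\rho(\lambda)=t(\lambda)s(\lambda)$ with $t(\lambda)>0$ and $s(\lambda)\in\{-1,0,1\}^n$. For $A=\{x_1<\dots<x_k\}\subseteq\Lambda$ with $k\le r$, set $s_A=s(x_1)\wedge\dots\wedge s(x_k)$. This vector has integer coordinates in the standard basis of $\bigwedge^k\R^n$. By Lemma~\ref{lem:wedge}, it is also a positive combination of the $v_J$:
\begin{equation}\label{eq:sA}
s_A=V(A)\sum_{|J|=k}\frac{c_J}{\prod_{x\in A}t(x)p_J(x)}\,v_J .
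\end{equation}

\begin{proposition}\label{prop:gap}
If $x_1<x_2<x_3<x_4$ are crossings, then $x_4>\frac32x_1$.
\end{proposition}

\begin{proposition}\label{prop:det}
Let $A_1,A_2,A_3,A_4\subseteq\Lambda$ have $\ell$ elements each, where $2\le2\ell\le r$. Suppose that $\max A_i<\min A_{i+1}$ for $i=1,2,3$. Then
\[
\left(\frac{\min A_3}{\max A_2}-1\right)^{\ell}\le n^2 .
\]
\end{proposition}

We deduce Theorem~\ref{thm:count}\,(1) before proving the propositions. The bound $4m-4$ is given by Lemma~\ref{lem:finite}. Let $\lambda_1<\lambda_2<\cdots$ be the crossings and set $p=\lfloor|\Lambda|/24\rfloor$. We must show that $p\le L$, so assume $p\ge1$. Lemma~\ref{lem:finite} gives $r>6p$. Divide $\lambda_1,\dots,\lambda_{6p}$ into consecutive halves $A_1,A_2$, and divide $\lambda_{18p+1},\dots,\lambda_{24p}$ into consecutive halves $A_3,A_4$. By Proposition~\ref{prop:gap},
\[
\frac{\min A_3}{\max A_2}=\frac{\lambda_{18p+1}}{\lambda_{6p}}>\left(\frac32\right)^{4p}>5^p\ge4^p+1 .
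\]
Proposition~\ref{prop:det} with $\ell=3p$ yields $n^2>4^{3p^2}$. Hence $n>8^{p^2}>5^{p^2}$, and $p\le L$.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $A,B\subseteq\Lambda$ have the same size $k\in\{1,2\}$. The standard coordinates of $s_B$ have absolute value at most $k$, and those of $s_A$ are integers. Since $|z|\le z^2$ for integers $z$, we get $\ip{s_A}{s_B}\le k\norm{s_A}^2$. Evaluating both sides in the orthonormal system $(v_J)$, in which $s_A$ has positive coefficients, we obtain the following:
\begin{equation}\label{eq:compare}
\min_{|J|=k}\frac{\ip{s_B}{v_J}}{\ip{s_A}{v_J}}\le k .
\end{equation}

First, take $k=1$, and let $x<x'$ be crossings. By \eqref{eq:sA},
\[
\frac{\ip{s(x')}{v_a}}{\ip{s(x)}{v_a}}=\frac{t(x)(d_a+x)}{t(x')(d_a+x')}\in\left[\frac{x\,t(x)}{x'\,t(x')},\ \frac{t(x)}{t(x')}\right]
\]
for every $a$. Applying \eqref{eq:compare} in both orders gives
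\begin{equation}\label{eq:mono}
x\,t(x)\le x'\,t(x'),\qquad t(x')\le t(x).
\end{equation}

Next, take $B=\{x_1,x_4\}$ and $A=\{x_j,x_{j+1}\}$ with $1\le j\le3$. For $|J|=2$, the function $p_J(x)$ is increasing and $p_J(x)/x^2$ is decreasing on $(0,\infty)$. By \eqref{eq:sA} and \eqref{eq:mono},
\begin{align*}
\frac{\ip{s_B}{v_J}}{\ip{s_A}{v_J}}
&=\frac{x_4-x_1}{x_{j+1}-x_j}\cdot\frac{t(x_j)p_J(x_j)}{t(x_1)p_J(x_1)}\cdot\frac{t(x_{j+1})p_J(x_{j+1})}{t(x_4)p_J(x_4)}\\
&\ge\frac{x_4-x_1}{x_{j+1}-x_j}\cdot\frac{x_1}{x_j}\cdot\frac{x_{j+1}^2}{x_4^2}
=\frac{\psi(x_4/x_1)}{\psi(x_{j+1}/x_j)},
\end{align*}
where $\psi(z)=(z-1)/z^2$. Write $x_4/x_1=z^3$ with $z>1$, and suppose that $z^3\le\frac32$. Choose $j$ with $x_{j+1}/x_j\le z$. Since $\psi$ is increasing on $[1,2]$, the last quotient is at least
\[
\frac{\psi(z^3)}{\psi(z)}=\frac{1+z+z^2}{z^4}>\frac3{z^3}\ge2 .
\]
This contradicts \eqref{eq:compare}.
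\end{proof}

The next proof plays a small determinant against its integrality, as in the determinant method of Bombieri and Pila \cite{BP}. The symmetry it uses is a classical property of determinants of divided differences, which go back to L\"owner \cite{L}.

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Set $U=A_1\cup A_2\cup A_3\cup A_4$. For any partition $U=A\sqcup B$ with $|A|=|B|=2\ell$, equation \eqref{eq:sA} gives
\[
\ip{s_A}{s_B}=V(A)V(B)H,\qquad H=\sum_{|J|=2\ell}\frac{c_J^2}{\prod_{x\in U}t(x)p_J(x)} .
\]
The number $H$ does not depend on the partition, and it is positive because $2\ell\le r$. For $i<j$, set $\Pi_{ij}=\prod_{x\in A_i,\,x'\in A_j}(x'-x)$, so that $V(A_i\cup A_j)=V(A_i)V(A_j)\Pi_{ij}$. Then
\begin{equation}\label{eq:ratio}
\frac{\ip{s_{A_1\cup A_3}}{s_{A_2\cup A_4}}}{\ip{s_{A_1\cup A_2}}{s_{A_3\cup A_4}}}=\frac{\Pi_{13}\Pi_{24}}{\Pi_{12}\Pi_{34}} .
\end{equation}
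On the left, the denominator is a positive integer. By the inequalities of Cauchy--Schwarz and Hadamard, the numerator is at most $\prod_{x\in U}\norm{s(x)}\le n^{2\ell}$. On the right, we have
\[
\Pi_{24}\ge\Pi_{34},\qquad\Pi_{13}\ge(\min A_3-\max A_2)^{\ell^2},\qquad\Pi_{12}\le(\max A_2)^{\ell^2}.
\]
Therefore $(\min A_3/\max A_2-1)^{\ell^2}\le n^{2\ell}$.
\end{proof}

\subsection{The lower bound}
By Lemma~\ref{lem:realize}, it is enough to find sets whose intersection sizes are proportional to the entries of $T_q$, and then to rule out further crossings.

\begin{proof}[Proof of Theorem~\ref{thm:count}\,(2)]
For $N=0,1$, we use Example~\ref{ex:two}, padding $Q$ and $b$ with zeros. Multiplying $Q$ by a positive constant multiplies $\Lambda$ by that constant, so the crossing can be moved above $\ep$.

Let $N\ge2$, so that $n\ge5^{N^2}$. Set
\[
D=\prod_{j=1}^{N-1}\frac{25^j+1}2\le5^{N(N-1)},\qquad
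D_{kl}=D\,(T_5)_{kl}=D\,\frac{2\cdot5^{|k-l|}}{25^{|k-l|}+1}.
\]
Each $D_{kl}$ is a positive integer, $D_{kk}=D$, and
\[
\sum_{l\ne k}D_{kl}<4D\sum_{j=1}^\infty5^{-j}=D .
\]
Choose pairwise disjoint subsets of $\{1,\dots,n\}$ as follows: a set $B_{\{k,l\}}$ of size $D_{kl}$ for each unordered pair $k\ne l$, and a set $B_k$ of size $D-\sum_{l\ne k}D_{kl}>0$ for each $k$. This is possible because the total size is at most $ND\le5^{N^2}$. Let $\xi_k$ be the indicator vector of $B_k\cup\bigcup_{l\ne k}B_{\{k,l\}}$. These vectors are flat, and their Gram matrix is $DT_5$. By Lemmas~\ref{lem:realize} and~\ref{lem:flat}, we obtain a dataset with crossings $\ep<\lambda_1<\dots<\lambda_N$.

Let $\lambda$ be any crossing of this dataset. Since the ridge path lies in the span of the $\xi_k$, we can write $s(\lambda)=\sum_k\alpha_k\xi_k$. The coordinates in $B_k$ and $B_{\{k,l\}}$ show that $\alpha_k$ and $\alpha_k+\alpha_l$ belong to $\{-1,0,1\}$ for $k\ne l$. Hence at most one $\alpha_k$ equals $1$. If some $\alpha_l$ were $-1$, then $\ip{s(\lambda)}{\xi_l}\le\max_{k\ne l}D_{kl}-D<0$. This is impossible, since any two points of the ridge path have a positive inner product by \eqref{eq:rho}. Thus $s(\lambda)=\xi_k$ for some $k$. Then $\rho(\lambda)\wedge\rho(\lambda_k)=0$, and Lemma~\ref{lem:wedge} gives $\lambda=\lambda_k$.
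\end{proof}

\section{Application to the weighted elastic net}\label{sec:app}

Unequal penalty factors are used, for example, in the adaptive elastic net \cite{ZZ}. Here we regard them as prescribed constants. The proof of Proposition~\ref{prop:det} needs the denominator in \eqref{eq:ratio} to be an integer, which fails for general penalty factors. The following theorem shows that the bound of Theorem~\ref{thm:count} fails with it, however close to $1$ the factors are.

\begin{theorem}\label{thm:weighted}
\begin{enumerate}
\item For arbitrary penalty factors, every non-degenerate dataset with $n$ predictors has at most $4n-4$ crossings.
\item Let $n\ge16$ and $0<\delta<1$. There exist $\omega_1,\dots,\omega_n\in(1-\delta,1+\delta)$ and a non-degenerate dataset of size $n\times n$ with more than $n/(8\log_2n)$ crossings larger than $\ep$.
\end{enumerate}
\end{theorem}

For the proof, we write $T_q$ as a positive combination of only $O(N\log N)$ matrices $uu^\top$ with $u\in\{-1,0,1\}^N$. The recursion below is that of Nussbaumer's algorithm for convolutions \cite{N}. We need two additional properties of its linear forms: their coefficients are $0$ and $\pm1$, and they form a tight frame.

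Identify $\R^K$ with $\R[\zeta]/(\zeta^K+1)$ by the basis $1,\zeta,\dots,\zeta^{K-1}$, and let $Z_K$ be multiplication by $\zeta$. It is a signed permutation matrix.

\begin{lemma}\label{lem:frame}
Let $K=2^e$ with an integer $e\ge1$. There exists a family $\mathcal U_K$ of $K\,2^{\lceil\log_2e\rceil}$ vectors in $\{-1,0,1\}^K$, with repetitions allowed, which has the following properties.
\begin{enumerate}
\item[(a)] The quadratic form $\sum_{u\in\mathcal U_K}\ip ux^2$ is a positive multiple of $\norm x^2$.
\item[(b)] For every integer $j$, the quadratic form $\ip x{Z_K^jx}$ is a linear combination of the forms $\ip ux^2$ with $u\in\mathcal U_K$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
For $e=1$, the forms in (b) are $0$ and $\pm\norm x^2$, so the standard basis will do. Let $e\ge2$, and write $K=gh$ with $g=2^{\lfloor e/2\rfloor}$ and $h=2^{\lceil e/2\rceil}$. Divide $x=(x_0,\dots,x_{K-1})$ into the blocks
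\[
x^{(i)}=(x_i,x_{i+g},\dots,x_{i+(h-1)g})\in\R^h\qquad(0\le i<g).
\]
Set $Z=Z_h$, $W=Z^{h/g}$ and
\[
F_jx=\sum_{i=0}^{g-1}W^{ij}x^{(i)}\qquad(0\le j<2g).
\]
Let $\mathcal U_K$ consist of the vectors $F_j^\top u$ with $0\le j<2g$ and $u\in\mathcal U_h$. The $i$-th block of $F_j^\top u$ is $W^{-ij}u$, so its entries lie in $\{-1,0,1\}$. The number of vectors is $2g\,|\mathcal U_h|=K\,2^{\lceil\log_2e\rceil}$.

The matrix $W$ is orthogonal and $W^g=-I$. Since $g$ is a power of $2$, the eigenvalues of $W$ are primitive $2g$-th roots of unity. Hence $\sum_{j=0}^{2g-1}W^{\nu j}=0$ for $0<|\nu|<2g$. For integers $c$ and $d$ with $|d|\le g$, it follows that
\begin{equation}\label{eq:fourier}
\frac1{2g}\sum_{j=0}^{2g-1}\ip{F_jx}{Z^cW^{dj}F_jx}
=\sum_{\substack{0\le i,i'<g\\ i-i'=d}}\ip{x^{(i)}}{Z^cx^{(i')}}.
\end{equation}
Denote this form by $S_{c,d}(x)$. For $c=d=0$, we get $\sum_j\norm{F_jx}^2=2g\norm x^2$, so (a) follows from (a) for $\mathcal U_h$.

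Each $Z^cW^{dj}$ is a power of $Z$. By (b) for $\mathcal U_h$ and \eqref{eq:fourier}, every $S_{c,d}$ is a linear combination of the forms $\ip u{F_jx}^2=\ip{F_j^\top u}x^2$. For $0\le d<g$, multiplication by $\zeta^{cg+d}$ moves block $i'$ to block $i'+d$ and applies $Z^c$ if $i'+d<g$. Otherwise it moves block $i'$ to block $i'+d-g$ and applies $Z^{c+1}$. Therefore
\[
\ip x{Z_K^{cg+d}x}=S_{c,d}(x)+S_{c+1,d-g}(x),
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Assertion (1) follows from Lemma~\ref{lem:finite}. For (2), let $e\ge2$ be the largest integer with $e\,2^{e+1}\le n$, and set $K=2^e$ and $N=K/2$. Then $|\mathcal U_K|\le2eK\le n$ and
\[
n<(e+1)2^{e+2}=8(e+1)N\le8N\log_2n .
\]
Let $u^1,\dots,u^n\in\{-1,0,1\}^N$ be the vectors of $\mathcal U_K$ truncated to their first $N$ coordinates, followed by zero vectors. If $x$ is supported on the first $N$ coordinates and $0\le j<N$, then $\ip x{Z_K^jx}=\sum_{k=0}^{N-1-j}x_kx_{k+j}$. Hence Lemma~\ref{lem:frame} shows that $\sum_iu^i(u^i)^\top=cI$ for some $c>0$, and that the matrices $u^i(u^i)^\top$ span a space containing all symmetric Toeplitz matrices of size $N$.

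Choose the coefficients of a symmetric Toeplitz matrix in this spanning family so that they depend linearly on the matrix. Since $cT_q-cI\to0$ as $q\to\infty$, we obtain
\[
cT_q=\sum_{i=1}^n\alpha_i(q)\,u^i(u^i)^\top,\qquad\lim_{q\to\infty}\alpha_i(q)=1 .
\]
Fix $q$ so large that all $\omega_i=\sqrt{\alpha_i(q)}$ lie in $(1-\delta,1+\delta)$. Let $u^i_k$ be the $k$-th coordinate of $u^i$, and set $\xi_k=(\omega_1u^1_k,\dots,\omega_nu^n_k)$ for $1\le k\le N$. These vectors have Gram matrix $cT_q$, and they are flat for the penalty factors $\omega_i$. Lemmas~\ref{lem:realize} and~\ref{lem:flat} give a non-degenerate dataset with at least $N>n/(8\log_2n)$ crossings larger than $\ep$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have classified the Pareto sets and Pareto fronts of the elastic net up to homeomorphism. Apart from the point and the segment, they are chains of discs. For $m$ observations and $n$ predictors, the longest chain has length of order $\min\{m,\sqrt{\log n}\}$, although the lasso path on its boundary can have exponentially many segments.

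Two quantitative problems remain. The bounds of Theorem~\ref{thm:count} differ by a constant factor, and we do not know whether the largest number of crossings, with $m$ unrestricted, is asymptotic to a constant multiple of $\sqrt{\log n}$. For weighted penalties, Theorem~\ref{thm:weighted} leaves a gap of order $\log n$, and we do not know whether linearly many crossings are possible.

\begin{thebibliography}{99}

\bibitem{BKST}
M.-F. Balcan, M. Khodak, D. Sharma, and A. Talwalkar.
Provably tuning the ElasticNet across instances.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{BP}
E. Bombieri and J. Pila.
The number of integral points on arcs and ovals.
\emph{Duke Math. J.}, 59:337--357, 1989.

\bibitem{GBP}
B. Gebken, K. Bieker, and S. Peitz.
On the structure of regularization paths for piecewise differentiable regularization terms.
arXiv:2111.06775, 2021.

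\bibitem{HHIKT}
N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto.
Topology of Pareto sets of strongly convex problems.
\emph{SIAM J. Optim.}, 30(3):2659--2686, 2020.

\bibitem{HI}
N. Hamada and S. Ichiki.
Simpliciality of strongly convex problems.
\emph{J. Math. Soc. Japan}, 73(3):965--982, 2021.

\bibitem{HK}
A. E. Hoerl and R. W. Kennard.
Ridge regression: Biased estimation for nonorthogonal problems.
\emph{Technometrics}, 12(1):55--67, 1970.

\bibitem{L}
K. L\"owner.
\"Uber monotone Matrixfunktionen.
\emph{Math. Z.}, 38:177--216, 1934.

\bibitem{MY}
J. Mairal and B. Yu.
Complexity analysis of the Lasso regularization path.
In \emph{Proceedings of the 29th International Conference on Machine Learning}, 2012. arXiv:1205.0079.

\bibitem{MA}
A. J. Mayo and A. C. Antoulas.
A framework for the solution of the generalized realization problem.
\emph{Linear Algebra Appl.}, 425:634--662, 2007.

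\bibitem{MHI}
Y. Mizota, N. Hamada, and S. Ichiki.
All unconstrained strongly convex problems are weakly simplicial.
arXiv:2106.12704, 2021.

\bibitem{N}
H. J. Nussbaumer.
Fast polynomial transform algorithms for digital convolution.
\emph{IEEE Trans. Acoust. Speech Signal Process.}, 28(2):205--215, 1980.

\bibitem{T}
R. Tibshirani.
Regression shrinkage and selection via the lasso.
\emph{J. Roy. Statist. Soc. Ser. B}, 58(1):267--288, 1996.

\bibitem{ZH}
H. Zou and T. Hastie.
Regularization and variable selection via the elastic net.
\emph{J. Roy. Statist. Soc. Ser. B}, 67(2):301--320, 2005.

\bibitem{ZZ}
H. Zou and H. H. Zhang.
On the adaptive elastic-net with a diverging number of parameters.
\emph{Ann. Statist.}, 37(4):1733--1751, 2009.

\end{thebibliography}
\end{document}
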